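\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,bm,setspace,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\bbR{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\KL{\mathrm{KL}}

\title{From Loss Functions to Violation Probabilities:\\ Exact Exponents for Independent Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sublevel set of the training loss is a convenient uncertainty set for predicted parameters, but the radius needed to cover the truth grows with the total expected loss. We study the radius needed to protect the optimal solution. We allow any cost, any feasible region, and one constraint that is concave in the uncertainty, with ties broken consistently. Each parameter has a scalar, finite-precision prediction, which may be biased, and the pairs of prediction and outcome are independent. For a class of convex losses that includes the squared, absolute, Huber and cross-entropy losses, we bound the probability of violation by a product of one-dimensional terms, each a maximum over monotone functions. For these four losses and bounded outcomes, the prefactor is polynomial in the dimension and in the resolution of the predictions. If the pairs are also identically distributed, the exponent of the bound is exactly that of the worst optimization problem, which is a sorting problem. We also give a valid radius computed from validation data alone. The proofs rest on a product inequality that we establish by packing boxes.
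\end{abstract}

\onehalfspacing

\section{Introduction}

A modeler who feeds machine learning predictions into an optimization problem must decide how much protection to buy against their errors. Bertsimas and Boucher (2025) \cite{bb} propose to measure these errors with the loss used in training. Given predictions $\bm p$ of parameters $\bm y\in\bbR^m$, one solves:
\begin{equation}\label{problem}
\min_{\bm x\in\mathcal X}\ c(\bm x)\quad\text{s.t.}\quad g(\bm y,\bm x)\le 0,\ \ \forall \bm y\in\mathcal U(\bm p)=\Big\{\bm y\ \Big|\ \sum_{j=1}^m\ell_j(y_j,p_j)\le\rho\Big\}.
\end{equation}
The central question is how large the radius $\rho$ must be for the solution to be violated with probability at most $\alpha$.

One approach is to make $\mathcal U(\bm p)$ contain the true parameters with probability $1-\alpha$, as in Hong et al. (2021) \cite{hong}, Sun et al. (2023) \cite{sun}, and Zhao et al. (2026) \cite{zhao}. With many independent parameters, the radius is then close to the total expected loss, which is linear in $m$. Bertsimas and Boucher give a refined bound for the squared loss under conditional independence. It still requires a radius above the total expected loss, and they leave stronger guarantees for other losses as future work.

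Classical robust optimization needs a radius of order only $\log(1/\alpha)$ for independent errors; see Ben-Tal and Nemirovski (2000) \cite{btn}, Nemirovski and Shapiro (2006) \cite{ns}, and Bertsimas et al. (2021) \cite{bdp}. These results treat a fixed decision and errors of known mean. A trained model, however, has a bias that varies with its prediction, and the solution of (\ref{problem}) depends on all the predictions at once. It can therefore favor the parameters that are predicted too optimistically, which Smith and Winkler (2006) \cite{sw} call the optimizer's curse. Calibration measures suited to decisions based on a single prediction are studied by Rossellini et al. (2025) \cite{ross} and Gopalan et al. (2025) \cite{gop}.

A third approach tunes the protection on observed violations, as in Stratigakos et al. (2026) \cite{strat} and Thind et al. (2026) \cite{thind}. It needs no independence across parameters, but it requires solving many past instances and certifies only the problem on which it was tuned.

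We ask for the best guarantee that holds for all problems (\ref{problem}). We keep the classical hypothesis of independence across parameters, now imposed on the pairs of prediction and outcome. It holds when each parameter belongs to an independent item, such as a job or a customer, and is predicted from the covariates of that item.

\subsection{Contributions}

Under Assumptions (A1)--(A3) below, our contributions are the following:
\begin{enumerate}
\item We prove a product inequality that extends Chernoff's method to weights chosen by an optimizer (Theorem \ref{thm:product}).
\item We bound the violation probability of the optimal solution, for consistent tie-breaking, by a prefactor times a product of one-dimensional terms (Theorem \ref{thm:upper}). The items may have different laws and losses, the problem may be integer or nonconvex, and the models need not be accurate or calibrated.
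\item For bounded items of finitely many kinds with regular losses, we show that this bound has the exact worst-case exponent (Theorem \ref{thm:exact}). For the squared and cross-entropy losses, the critical radius is the part of the expected loss that a nonincreasing correction of the predictions would remove.
\item For identically distributed items with bounded loss, we give a valid radius computed from $N$ validation items (Theorem \ref{thm:data}). In the setting of Theorem \ref{thm:exact}, it comes arbitrarily close to the optimal exponent as $m$ and $N/m$ grow.
\end{enumerate}

Section \ref{sec:tangents} develops the tools and Section \ref{sec:guarantees} proves the guarantees. Section \ref{sec:examples} gives explicit bounds and shows that the prefactor cannot be dropped.

\subsection{Notations and Definitions}

Vectors are in bold, random quantities carry a tilde, and $[m]=\{1,\dots,m\}$. The models are already trained, and $\rho>0$. We call $(\tilde p_j,\tilde y_j)$ the $j$th \emph{item}. The conjugate of the loss is $\ell_j^*(\theta,p)=\sup_y\{\theta y-\ell_j(y,p)\}$, and we write $L=\sum_j\ell_j$ and $L^*=\sum_j\ell_j^*$. We assume throughout:
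\begin{enumerate}
\item[(A1)] The items are independent, and $\tilde p_j$ has a finite support $\mathcal P_j\subset\bbR$.
\item[(A2)] Each $\ell_j(\cdot,p)$ is convex, lower semicontinuous, nonnegative, and zero at $p$. Its domain contains $\tilde y_j$. Neither this domain nor the domain $\Theta_j$ of $\ell_j^*(\cdot,p)$ depends on $p$. For $p<p'$, the difference
\[
\Delta_j(\theta;p,p')=\ell_j^*(\theta,p')-\ell_j^*(\theta,p)
\]
is strictly increasing in $\theta\in\Theta_j$.
\item[(A3)] The function $g(\cdot,\bm x)$ is finite and concave on $\bbR^m$. The set $\mathcal X$ and the functions $c$ and $g$ are otherwise arbitrary, but do not depend on the realized items.
\end{enumerate}

The modeler returns an optimal solution $\bm x(\bm p)$ of (\ref{problem}). A \emph{violation} is the event that a solution is returned and $g(\tilde{\bm y},\bm x(\tilde{\bm p}))>0$. We denote by $\Psi_j$ the set of nonincreasing functions from $\mathcal P_j$ to $\Theta_j$.

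\section{Motivation with Tangents of the Loss}\label{sec:tangents}

In this section, we show that a violation forces a tangent of the loss, and not only the loss, to exceed $\rho$. We then give the tool that controls which tangents an optimizer can select.

\subsection{Tangents of Common Losses}

The tangent of slope $\theta\in\Theta_j$ is:
\[
a_j(\theta;p,y)=\theta y-\ell_j^*(\theta,p)\ \le\ \ell_j(y,p).
\]
For $\psi\in\Psi_j$ we write $\tilde a_j(\psi)=a_j(\psi(\tilde p_j);\tilde p_j,\tilde y_j)$. Our guarantees are expressed through:
\begin{equation}\label{Z}
Z_j(t)=\sup_{\psi\in\Psi_j}\E\big[\exp\big(t\,\tilde a_j(\psi)\big)\big],\qquad t\ge0 .
\end{equation}
Since $\ell_j^*(0,p)=0$, the choice $\psi=0$ shows that $Z_j(t)\ge1$.

Assumption (A2) holds for every finite convex loss $\phi(y-p)$ with $\phi\ge\phi(0)=0$, because then $\Delta=\theta(p'-p)$. It also holds for the cross-entropy with $p\in(0,1)$, extended to $y\in[0,1]$ as:
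\[
\KL(y,p)=y\log\frac yp+(1-y)\log\frac{1-y}{1-p}.
\]
The set $\mathcal U(\bm p)$ is then convex, and its binary points form the classification set of \cite{bb}. Our results concern the convex set. Table \ref{tab} lists the tangents.

\begin{table}[h]
\caption{Tangents of common losses.}\label{tab}
\centering
\begin{tabular}{||c|c|c||}
\hline
Loss & Slopes $\Theta$ & Tangent $a(\theta;p,y)$\\
\hline\hline
Squared error & $\bbR$ & $\theta(y-p)-\theta^2/4$\\ \hline
Absolute error & $[-1,1]$ & $\theta(y-p)$\\ \hline
Huber loss & $[-\delta,\delta]$ & $\theta(y-p)-\theta^2/2$\\ \hline
Cross-entropy & $\bbR$ & $\theta y-\log(1-p+pe^{\theta})$\\ \hline
\end{tabular}
\end{table}

Notice that for the squared error and the cross-entropy, $a(\theta;p,y)=\ell(y,p)-\ell(y,q)$. Here $q=p+\theta/2$ in the first case, and $q$ is obtained by adding $\theta$ to the logit of $p$ in the second. Thus $\tilde a_j(\psi)$ is the loss saved by correcting the model with $\psi$.

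\subsection{Describing a Solution by Its Slopes}

The \emph{margin} of a decision is the smallest loss at which it can be violated:
\[
R(\bm x,\bm p)=\inf\{L(\bm y,\bm p)\mid g(\bm y,\bm x)>0\}.
\]
If $\bm x\in\mathcal X$ is feasible at $\bm p$, then $R(\bm x,\bm p)\ge\rho$. If $R(\bm x,\bm p)>\rho$, then $\bm x$ is feasible at $\bm p$.

\begin{lemma}\label{lem:slopes}
If $R(\bm x,\bm p)<\infty$, there exists $\bm\theta\in\prod_j\Theta_j$ such that:
\begin{align}
g(\bm y,\bm x)>0\ &\Longrightarrow\ \bm\theta^\top\bm y-L^*(\bm\theta,\bm p)\ge R(\bm x,\bm p),\label{cert}\\
R(\bm x,\bm p')&\ge R(\bm x,\bm p)+L^*(\bm\theta,\bm p)-L^*(\bm\theta,\bm p'),\quad\forall\bm p'.\label{transfer}
\end{align}
\end{lemma}

\begin{proof}
The set $C=\{\bm y\mid g(\bm y,\bm x)>0\}$ is open and convex. It meets the domain of $L(\cdot,\bm p)$, and hence the relative interior of that domain. Under this condition, Fenchel's duality theorem \cite[Theorem 31.1]{rock} states that $\inf_C L(\cdot,\bm p)=\max_{\bm\theta}\{\inf_{\bm y\in C}\bm\theta^\top\bm y-L^*(\bm\theta,\bm p)\}$. A maximizer satisfies (\ref{cert}). Combining (\ref{cert}) with $L(\bm y,\bm p')\ge\bm\theta^\top\bm y-L^*(\bm\theta,\bm p')$ gives (\ref{transfer}).
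\end{proof}

For a fixed $\bm\theta$, (\ref{cert}) leads to a Chernoff bound. The difficulty is that each slope of the optimal solution depends on all the predictions, so the terms of the sum are neither independent nor martingale differences.

\subsection{A Product Inequality}

Let $\mathcal E\subset\prod_j\mathcal P_j$ and let $\bm\theta:\mathcal E\to\prod_j\Theta_j$ be any map. We say that two distinct points $\bm p,\bm p'\in\mathcal E$ are \emph{aligned} if:
\[
(p_j-p_j')\big(\theta_j(\bm p)-\theta_j(\bm p')\big)>0\quad\text{for every }j\text{ such that }p_j\ne p_j'.
\]
Intuitively, alignment means taking more exposure to every item that looks worse and less exposure to every item that looks better, which an optimizer tends to avoid.

\begin{theorem}\label{thm:product}
Suppose that every set of pairwise aligned points of $\mathcal E$ has at most $\omega$ elements. Let $M_j:\Theta_j\times\mathcal P_j\to[0,\infty)$ be such that $W_j=\sup_{\psi\in\Psi_j}\E[M_j(\psi(\tilde p_j),\tilde p_j)]$ is finite. Then:
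\begin{equation}\label{product}
\E\Big[\bm 1(\tilde{\bm p}\in\mathcal E)\prod_{j=1}^m M_j\big(\theta_j(\tilde{\bm p}),\tilde p_j\big)\Big]\le\omega\prod_{j=1}^m W_j .
\end{equation}
\end{theorem}

Separable maps $\theta_j=\psi_j(p_j)$ with $\psi_j\in\Psi_j$ have no aligned pair, and they approach equality with $\omega=1$. Among all maps without aligned pairs, coordinating across items therefore gains nothing.

The proof uses a weighted form of the longest-chain labeling of Mirsky (1971) \cite{mirsky}. The labels are multiplied across coordinates, as in the fractional bound of Shannon (1956) \cite{shannon} on zero-error capacity.

\begin{proof}
Fix $j$ and consider the finite set of pairs $(p_j,\theta_j(\bm p))$, $\bm p\in\mathcal E$. Write $(p,\theta)\prec(p',\theta')$ if $p<p'$ and $\theta\ge\theta'$. This is a strict partial order. Give $v=(p,\theta)$ the weight $w(v)=\P(\tilde p_j=p)M_j(\theta,p)$. A chain extends to the graph of a function in $\Psi_j$, and $M_j\ge0$, so every chain has weight at most $W_j$.

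Let $S(v)$ be the largest weight of a chain, possibly empty, all of whose elements precede $v$. Define:
\[
\mathcal I_j(v)=\big[S(v),\,S(v)+w(v)\big)\subset[0,W_j).
\]
If $v\prec v'$, then $S(v')\ge S(v)+w(v)$, so $\mathcal I_j(v)$ and $\mathcal I_j(v')$ are disjoint.

To each $\bm p\in\mathcal E$ we associate the box $\prod_j\mathcal I_j(p_j,\theta_j(\bm p))$. By independence, the volumes of these boxes sum to the left side of (\ref{product}). If two distinct points are not aligned, their pairs are comparable in some coordinate, so their boxes are disjoint. Each point of $\prod_j[0,W_j)$ thus lies in at most $\omega$ boxes, which proves (\ref{product}).
\end{proof}

\section{Deriving Guarantees for Optimal Solutions}\label{sec:guarantees}

We first bound the probability of violation, then show that the exponent is exact, and finally estimate the radius from data.

\subsection{Guarantees for Arbitrary Problems}

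Some rule for ties is necessary, since with $c=0$ every feasible decision is optimal. We say that ties are broken \emph{consistently} if the modeler always returns an optimal solution of largest margin, or always returns the first optimal solution in a fixed total order of $\mathcal X$. Both conditions hold when the optimum is unique.

We give two bounds. The first restricts the number of optimal values. The second allows any cost, and instead uses a quantitative form of (A2). For $B\ge1$, we call the items \emph{$B$-regular} if $|\mathcal P_j|\le B$ and there are strictly increasing maps $\vartheta_j$, from $(0,1)$ or $[0,1]$ into $\Theta_j$, such that almost surely:
\begin{enumerate}
\item[(R1)] if $\sum_ja_j(\theta_j;\tilde p_j,\tilde y_j)\ge0$, then each $\theta_j$ is in the range of $\vartheta_j$;
\item[(R2)] for $p<p'$, the function $u\mapsto\Delta_j(\vartheta_j(u);p,p')$ takes values in $[-B,B]$ and has difference quotients at least $1/B$;
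\item[(R3)] replacing $u$ by $(1-\varepsilon)u+\varepsilon w$, with $w\in(0,1)$ and $0<\varepsilon\le1/2$, decreases $a_j(\vartheta_j(u);\tilde p_j,\tilde y_j)$ by at most $B\varepsilon$.
\end{enumerate}

\begin{proposition}\label{prop:regular}
Suppose that $\tilde y_j\in[0,1]$, and that the points of $\mathcal P_j$ lie in $[1/K,1-1/K]$ and are at least $1/K$ apart. If each $\ell_j$ is one of the losses of Table \ref{tab}, with $\delta$ fixed, then the items are $B$-regular with $B=O(mK)$.
\end{proposition}

\begin{proof}
For the three regression losses take $\vartheta(u)=A(2u-1)$. With $A=1$ for the absolute error and $A=\delta$ for the Huber loss, the range is all of $\Theta$. For the squared error take $A=4+2\sqrt{mK}$. Every realized loss is at most $K$, so the hypothesis of (R1) gives $|\theta_j|-\theta_j^2/4\ge-mK$, and hence $|\theta_j|\le A$. In all three cases $|\Delta|\le A$, the slope of $\Delta$ in $u$ is at least $2A/K$, and $|\partial a/\partial u|\le2A(1+A)$.

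For the cross-entropy take $\vartheta(u)=\log\frac u{1-u}$, whose range is $\bbR$. Let $d_p(u)=(1-p)(1-u)+pu$, which lies in $[1/K,1]$. Then $\Delta=\log(d_{p'}/d_p)$ is at most $\log K$ in absolute value, and its derivative is $(p'-p)/(d_pd_{p'})\ge1/K$. Finally, $a=y\log u+(1-y)\log(1-u)-\log d_p(u)$. The replacement in (R3) decreases it by at most $-\log(1-\varepsilon)+K\varepsilon\le(K+2)\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $t\ge0$:
\begin{equation}\label{main}
\P(\text{violation})\le\Gamma\,e^{-t\rho}\prod_{j=1}^mZ_j(t),
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(a)] The optimal value of (\ref{problem}) takes at most $G$ values as $\bm p$ varies, ties are broken by largest margin, and $\Gamma=G$.
\item[(b)] The items are $B$-regular, ties are broken consistently, and $\Gamma=30\,m^2B^5(1+t)$.
\end{enumerate}
\end{theorem}

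In practice, the modeler sets $\rho=\big(\log(\Gamma/\alpha)+\sum_j\log Z_j(t)\big)/t$, so $\Gamma$ enters only through its logarithm. Case (a) applies to integer costs in a bounded range, and to costs rounded to a finite grid. It has $G=1$ when the modeler maximizes the margin under a cost budget. In case (b), the radius does not depend on the problem at all.

The proof compares the solutions at two prediction vectors, as in the monotone comparative statics of Topkis (1978) \cite{topkis}. Case (b) also uses a potential of the kind introduced in mechanism design by Rochet (1987) \cite{rochet}.

\begin{proof}
We may assume that every $Z_j(t)$ is finite. Let $\mathcal E$ be the set of $\bm p$ at which a violation has positive conditional probability. For $\bm p\in\mathcal E$, the margin $R(\bm p)=R(\bm x(\bm p),\bm p)$ lies in $[\rho,\infty)$. Let $\bm\theta(\bm p)$ be given by Lemma \ref{lem:slopes}, and set:
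\[
M_j(\theta,p)=\E\big[e^{t a_j(\theta;p,\tilde y_j)}\,\big|\,\tilde p_j=p\big],\qquad
D(\bm p,\bm p')=L^*(\bm\theta(\bm p),\bm p')-L^*(\bm\theta(\bm p),\bm p).
\]
For this choice, $W_j=Z_j(t)$. By (\ref{cert}), Markov's inequality and (A1):
\begin{equation}\label{conditional}
\P(\text{violation}\mid\tilde{\bm p}=\bm p)\le e^{-t\rho}\prod_jM_j(\theta_j(\bm p),p_j).
\end{equation}
Moreover, (\ref{transfer}) reads:
\begin{equation}\label{transfer2}
R(\bm x(\bm p),\bm p')\ge R(\bm p)-D(\bm p,\bm p').
\end{equation}

\emph{Case (a).} Let $\bm p,\bm p'\in\mathcal E$ be distinct and have the same optimal value. Then $R(\bm x(\bm p),\bm p')\le R(\bm p')$, for otherwise $\bm x(\bm p)$ would be optimal at $\bm p'$ with a larger margin. Applying (\ref{transfer2}) in both directions and adding, we get $D(\bm p,\bm p')+D(\bm p',\bm p)\ge0$.

A coordinate with $p_j=p_j'$ contributes $0$ to this sum. A coordinate with $p_j<p_j'$ contributes $\Delta_j(\theta_j(\bm p);p_j,p_j')-\Delta_j(\theta_j(\bm p');p_j,p_j')$, and symmetrically if $p_j>p_j'$. If the two points were aligned, all these contributions would be negative by (A2). Aligned points therefore have distinct optimal values. Theorem \ref{thm:product} with $\omega=G$ and (\ref{conditional}) give (\ref{main}).

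\emph{Case (b).} We first claim that for all $\bm p,\bm p'\in\mathcal E$:
\begin{equation}\label{weak}
\max\{D(\bm p,\bm p'),\,D(\bm p',\bm p)\}\ge0 .
\end{equation}
Suppose both are negative. By (\ref{transfer2}), each of the two solutions is feasible at both points, and hence optimal at both. With a fixed order, the two solutions coincide. Under either rule we obtain $R(\bm p')\ge R(\bm x(\bm p),\bm p')>R(\bm p)$. By symmetry $R(\bm p)>R(\bm p')$, a contradiction.

We now perturb the slopes. By (R1), $\theta_j(\bm p)=\vartheta_j(u_j(\bm p))$ for some $u_j(\bm p)$. Let $w_j(p)=1-i/(|\mathcal P_j|+1)$ when $p$ is the $i$th smallest point of $\mathcal P_j$, and define:
\[
\varepsilon=\frac1{2mB(1+t)},\qquad \theta_j^\varepsilon(\bm p)=\vartheta_j\big((1-\varepsilon)u_j(\bm p)+\varepsilon w_j(p_j)\big).
\]
By (R3), (\ref{conditional}) holds with $\bm\theta^\varepsilon$ in place of $\bm\theta$, at the price of a factor $e^{tmB\varepsilon}\le e^{1/2}$.

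Let $\mathcal A\subset\mathcal E$ be pairwise aligned for $\bm\theta^\varepsilon$. If $\bm p,\bm p'\in\mathcal A$ and $p_j<p_j'$, alignment gives:
\[
u_j(\bm p')-u_j(\bm p)>\varepsilon\big(w_j(p_j)-w_j(p_j')\big)\ge\frac{\varepsilon}{2B}.
\]
Fix $j$, and let $q_1<\dots<q_k$ be the values of $p_j$ on $\mathcal A$. For each $i<k$ we can thus choose $b_i\in(0,1)$ such that, on $\mathcal A$:
\[
p_j\le q_i\ \Longrightarrow\ u_j(\bm p)\le b_i-\frac\varepsilon{4B},\qquad
p_j\ge q_{i+1}\ \Longrightarrow\ u_j(\bm p)\ge b_i+\frac\varepsilon{4B}.
\]
Define $\pi_j(q_1)=0$ and $\pi_j(q_{i+1})=\pi_j(q_i)+\Delta_j(\vartheta_j(b_i);q_i,q_{i+1})$. For $\bm p,\bm p'\in\mathcal A$ with $p_j\ne p_j'$, we have:
\begin{equation}\label{potential}
\ell_j^*(\theta_j(\bm p),p_j')-\ell_j^*(\theta_j(\bm p),p_j)\le\pi_j(p_j')-\pi_j(p_j)-\frac\varepsilon{4B^2}.
\end{equation}
Indeed, if $p_j'>p_j$, the left side is the sum of $\Delta_j(\theta_j(\bm p);q_i,q_{i+1})$ over the steps between them. By (R2), each term is below the corresponding increment of $\pi_j$ by at least $\varepsilon/(4B^2)$. If $p_j'<p_j$, the left side is minus such a sum, and each term is above the increment by at least that amount.

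Let $\Pi(\bm p)=\sum_j\pi_j(p_j)$. Summing (\ref{potential}) over $j$ and using (\ref{weak}), we find that the values of $\Pi$ at distinct points of $\mathcal A$ differ by at least $\varepsilon/(4B^2)$. Since $|\Pi|\le mB^2$:
\[
|\mathcal A|\le1+\frac{8mB^4}{\varepsilon}\le18\,m^2B^5(1+t).
\]
We conclude by Theorem \ref{thm:product} applied to $\bm\theta^\varepsilon$, since $18e^{1/2}<30$.
\end{proof}

Notice that the theorem can be applied conditionally on any variable given which its assumptions hold, and then averaged. Conditioning on a common factor allows the items and the problem to depend on it. Conditioning on each item's predicted variance covers the losses $(y-p)^2/\hat\sigma_j^2$.

\subsection{The Exact Worst-Case Exponent}

Suppose now that there are $n$ kinds of items, with $n$ fixed, so that item $j+n$ has the same law and loss as item $j$. Let $\bar\ell_j$ be the essential supremum of $\ell_j(\tilde y_j,\tilde p_j)$, and define:
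\[
\Lambda(t)=\frac1n\sum_{j=1}^n\log Z_j(t),\qquad
r^\star=\frac1n\sum_{j=1}^n\sup_{\psi\in\Psi_j}\E[\tilde a_j(\psi)],\qquad
\bar\ell=\frac1n\sum_{j=1}^n\bar\ell_j .
\]
Let $V_m(r)$ be the supremum of the probability of violation at radius $\rho=mr$, over all problems (\ref{problem}) with consistent tie-breaking.

\begin{theorem}\label{thm:exact}
Suppose that the outcomes and realized losses are bounded, and that the first $m$ items are $B$-regular with $\log B=o(m)$. Then, for $0<r<\bar\ell$:
\begin{equation}\label{exact}
\lim_{m\to\infty}\frac1m\log V_m(r)=-I(r),\qquad\text{where } I(r)=\sup_{t\ge0}\{tr-\Lambda(t)\}.
\end{equation}
Furthermore, $V_m(r)\to1$ if $r<r^\star$, and $I(r)>0$ if $r>r^\star$.
\end{theorem}

We make three observations:
\begin{enumerate}
\item Covering the truth requires the expected loss per item, whereas protecting every optimal solution requires only $r^\star$. For the squared error and the cross-entropy, $r^\star$ is the expected loss saved by the best nonincreasing correction. It is zero whenever $\E[\tilde y_j\mid\tilde p_j]=\tilde p_j$, however inaccurate the model is.
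\item For a target $\alpha=e^{-m\beta}$ with $\beta>0$, the optimal radius per item is:
\begin{equation}\label{rbeta}
r(\beta)=\inf_{t>0}\frac{\beta+\Lambda(t)}t\ \le\ \bar\ell .
\end{equation}
Indeed, $I(r)>\beta$ above this value. Below it $I(r)<\beta$, because $I$ is convex, $I(0)=0$, and $I(r(\beta))\le\beta$.
\item The lower bound uses only \emph{sorting problems}, in which fixed weights are assigned to the items within at most $3n$ groups so as to minimize the worst-case weighted sum. No other problem has a worse exponent.
\end{enumerate}

\begin{proof}
The upper bound in (\ref{exact}) follows from Theorem \ref{thm:upper}(b). For the lower bound we combine a sorting problem with the change of measure used in Cram\'er's theorem \cite{dz}. Note that $\tilde a_j(\psi)$ is bounded for each fixed $\psi$.

\emph{Choice of the measure.} Given $t\ge0$ and $\psi_j\in\Psi_j$ for $j\in[n]$, let $Q_j$ be the law of item $j$ reweighted by $e^{t\tilde a_j(\psi_j)}$ and normalized. Let $\mu$ be the average over $j\in[n]$ of $\E_{Q_j}[\tilde a_j(\psi_j)]$, and $d$ the average relative entropy of $Q_j$ with respect to the original law. Then:
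\[
t\mu-d=\frac1n\sum_{j=1}^n\log\E\big[e^{t\tilde a_j(\psi_j)}\big].
\]
Let $\mathcal S\subset\bbR^2$ be the set of all these points $(\mu,d)$, so that $\Lambda(t)\le\sup_{\mathcal S}(t\mu-d)$. A loss is the supremum of countably many of its tangents. Taking constant $\psi_j$ and large $t$ therefore brings $\mu$ arbitrarily close to $\bar\ell$. Hence the function
\[
H(r')=\inf\{d\mid(\mu,d)\in\operatorname{conv}\mathcal S,\ \mu>r'\}
\]
is finite, convex and nondecreasing on $(-\infty,\bar\ell)$. Let $t\ge0$ be a subgradient of $H$ at $r$. For $(\mu,d)\in\mathcal S$ and $r'<\mu$, we have $d\ge H(r)+t(r'-r)$. Letting $r'\uparrow\mu$ gives $\Lambda(t)\le tr-H(r)$, so $H(r)\le I(r)$.

Fix $\gamma>0$. By Carath\'eodory's theorem, some convex combination $(\mu,d)$ of at most three points of $\mathcal S$ satisfies $\mu>r$ and $d\le I(r)+\gamma$. Split $[m]$ into consecutive segments in the proportions of this combination, and split each segment by kind. Each resulting group has one loss, one function $\psi$, and one reweighted law. Let $\mathbb Q$ be the product of the reweighted laws over all $m$ items.

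\emph{The sorting problem.} A group of size $k$ receives the weights $\psi(F^{-1}(i/k))$, $i\in[k]$, where $F^{-1}$ is the quantile function of its predictions under $\mathbb Q$. The decision is a pair $(\bm x,z)$, where $\bm x$ assigns the weights of each group bijectively to its items. We minimize $z$ subject to $\bm x^\top\bm y\le z$ on $\mathcal U(\bm p)$. Call $\bm x$ \emph{sorted} if no group contains items $i,j$ with $p_i<p_j$ and $x_i<x_j$.

Under $\mathbb Q$, the empirical law of the predictions in each group converges. Since the predictions take finitely many values, every sorted $\bm x$ has $x_j=\psi(\tilde p_j)$ for all but $o(m)$ items, with probability tending to one. The tangents involved are uniformly bounded. By the law of large numbers, the event
\[
\Omega=\big\{\bm x^\top\tilde{\bm y}-L^*(\bm x,\tilde{\bm p})>\rho\ \text{ for every sorted }\bm x\big\}
\]
has $\mathbb Q$-probability tending to one, and so does the event $\log(d\mathbb Q/d\P)\le m(d+\gamma)$. Therefore $\P(\Omega)\ge(1-o(1))e^{-m(I(r)+2\gamma)}$. When $r<r^\star$, we can instead use a single point of $\mathcal S$ with $t=0$ and $\mu>r$. Then $\mathbb Q=\P$ and $\P(\Omega)\to1$.

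\emph{Every optimal solution is violated on $\Omega$.} Let $(\bm p,\bm y)$ be a realization in $\Omega$, and let $(\bm x,z)$ be optimal. By the Fenchel--Young inequality and optimality, for every assignment $\bm x'$ and every $s>0$:
\begin{equation}\label{value}
z\le\sup_{\bm y'\in\mathcal U(\bm p)}\bm x'^\top\bm y'\le\frac{\rho+L^*(s\bm x',\bm p)}s .
\end{equation}
Taking $s=1$ shows that $\bm x'^\top\bm y>z$ for every sorted $\bm x'$. It remains to show that $\bm x$ is sorted.

A permutation of $\bm y$ within the groups has finite loss and violates $(\bm x,z)$, so Lemma \ref{lem:slopes} applies. Also $\bm x\ne\bm0$, by the definition of $\Omega$. A linear form that is bounded below on the halfspace $\{\bm x^\top\bm y'>z\}$ is a nonnegative multiple of $\bm x$. Hence (\ref{cert}) gives $sz\ge\rho+L^*(s\bm x,\bm p)$ for some $s\ge0$, and $s>0$ because $\rho>0$. If $\bm x$ were not sorted, exchanging an offending pair of weights would strictly decrease $L^*(s\bm x,\bm p)$ by (A2). This contradicts (\ref{value}). Letting $\gamma\to0$ proves (\ref{exact}), and $V_m(r)\to1$ for $r<r^\star$.

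\emph{Positivity above $r^\star$.} Fix $j$. For each $p\in\mathcal P_j$, split the smallest closed interval that carries $\tilde y_j$ given $\tilde p_j=p$ into two closed halves. Let $\kappa>0$ be the smallest joint probability of a value $p$ and one of its halves. Choose $A\ge\bar\ell_j$ with $\kappa(A-\bar\ell_j)/2>\bar\ell_j$.

Given $\tilde p_j$, the variable $\tilde a_j(\psi)$ is affine in $\tilde y_j$ and at most $\bar\ell_j$. If it is below $-A$ with positive probability, it is therefore at most $-(A-\bar\ell_j)/2$ with probability at least $\kappa$. For all such $\psi$ and all small $t>0$:
\[
\E\big[e^{t\tilde a_j(\psi)}\big]\le(1-\kappa)e^{t\bar\ell_j}+\kappa e^{-t(A-\bar\ell_j)/2}<1,
\]
so these functions do not affect $Z_j(t)$. The others satisfy $|\tilde a_j(\psi)|\le A$, and Hoeffding's lemma gives $\log\E[e^{t\tilde a_j(\psi)}]\le t\,\E[\tilde a_j(\psi)]+t^2A^2/2$. Thus $\Lambda(t)\le tr^\star+O(t^2)$ as $t\downarrow0$, and $I(r)>0$ for $r>r^\star$.
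\end{proof}

\subsection{Choosing the Radius from Validation Data}

Suppose that the items are identically distributed and share a loss that is almost surely at most a known $\bar\ell$. We drop the index $j$. We observe $N$ further independent items $(p^i,y^i)$ from the same law. Fix a finite set $\mathcal T$ of pairs $(t,\zeta)$ with $t>0$, $\zeta\ge1$ and $me^{t\bar\ell}\le N\zeta$. Let $\Gamma(t)\geq 1$ be a prefactor for which Theorem \ref{thm:upper} applies at every radius, and define:
\begin{equation}\label{datarho}
\rho_{t,\zeta}=\frac1t\left[\log\frac{|\mathcal T|\,\Gamma(t)}\alpha+m\log\zeta-\inf_{\psi\in\Psi}\sum_{i=1}^N\log\left(1+\frac mN\Big(1-\frac{e^{ta(\psi(p^i);p^i,y^i)}}\zeta\Big)\right)\right].
\end{equation}

\begin{theorem}\label{thm:data}
For $\alpha\in(0,1)$, the radius $\hat\rho=\min_{\mathcal T}\rho_{t,\zeta}$ gives $\P(\text{violation})\le\alpha$, where the probability includes the validation data.

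Suppose moreover that the law and $\mathcal T$ are fixed, $\alpha=e^{-m\beta}$, $m\to\infty$, $N/m\to\infty$, and $\log\Gamma(t)=o(m)$. Then, in probability:
\begin{equation}\label{limit}
\frac{\hat\rho}m\longrightarrow\min_{(t,\zeta)\in\mathcal T}\frac{\beta+\log\zeta+Z(t)/\zeta-1}t .
\end{equation}
\end{theorem}

The minimum over $\zeta$ of the numerator is $\beta+\log Z(t)$. A rich enough grid $\mathcal T$ thus brings (\ref{limit}) arbitrarily close to the optimal value (\ref{rbeta}). The infimum in (\ref{datarho}) is a separable problem along the sorted predictions, and no instance of (\ref{problem}) has to be solved. The products in the proof are the betting statistics of Waudby-Smith and Ramdas (2024) \cite{wsr}.

\begin{proof}
Taking $\psi=0$ and using $\log\zeta\ge1-1/\zeta$ shows that $\rho_{t,\zeta}>0$. Given the validation data, Theorem \ref{thm:upper} bounds the probability of violation by $\sum_{\mathcal T}\Gamma(t)e^{-t\rho_{t,\zeta}}Z(t)^m$. Fix $\psi$ and let $Z_\psi=\E[e^{t\tilde a(\psi)}]$. Using this $\psi$ in (\ref{datarho}) and the independence of the validation items:
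\[
\E\big[\Gamma(t)e^{-t\rho_{t,\zeta}}\big]\le\frac{\alpha\,\zeta^{-m}}{|\mathcal T|}\Big(1+\frac mN\Big(1-\frac{Z_\psi}\zeta\Big)\Big)^N
\le\frac{\alpha\,\zeta^{-m}}{|\mathcal T|}e^{m(1-Z_\psi/\zeta)}\le\frac{\alpha}{|\mathcal T|}Z_\psi^{-m}.
\]
The last step uses $1-x\le-\log x$. Letting $Z_\psi\uparrow Z(t)$ and summing over $\mathcal T$ proves the first claim.

For the second, the sum in (\ref{datarho}) divided by $m$ equals $1-\frac1{N\zeta}\sum_ie^{ta(\psi(p^i);p^i,y^i)}+O(m/N)$, uniformly in $\psi$. For each of the finitely many $p$, the functions $y\mapsto e^{ta(\theta;p,y)}$ are monotone and almost surely at most $e^{t\bar\ell}$. By the Glivenko--Cantelli theorem, the empirical mean converges to $Z_\psi$ uniformly in $\psi$, which gives (\ref{limit}).
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Models That Are Not Overconfident}

We say that item $j$ is \emph{not overconfident} if $\E[\tilde y_j-\tilde p_j]=0$ and $\E[(\tilde y_j-\tilde p_j)\bm1(\tilde p_j\le s)]\le0$ for all $s$. This includes calibrated models, but it also allows a large bias at every value of the prediction.

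\begin{proposition}\label{prop:explicit}
Suppose that no item is overconfident, and that case (a) of Theorem \ref{thm:upper} applies.
\begin{enumerate}
\item For the squared error with $|\tilde y_j-\tilde p_j|\le1$, we have $\P(\text{violation})\le G\,e^{-\rho/2}$.
\item Let the outcomes be binary, let $\eta>0$, and let $\ell$ be a loss satisfying (A2) for predictions in $(0,1)$. The bound $\P(\text{violation})\le G\,e^{-\eta\rho}$ holds for all such items, problems and radii if and only if $\eta\,\ell\le\KL$ on $[0,1]\times(0,1)$.
\end{enumerate}
\end{proposition}

With $G=1$, the first bound is exactly that of Ben-Tal and Nemirovski (2000) \cite{btn}, although the decision is now correlated with the errors. As an illustration, take $m=10^4$ items with mean squared error $0.1$, $G=10^4$ and $\alpha=0.01$. Coverage needs $\rho\approx1000$, while $\rho=28$ suffices here. For smooth proper losses, the condition in the second part is $\eta$-mixability, by the curvature criterion of van Erven et al. (2012) \cite{erven}.

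\begin{proof}
A nonincreasing function $w$ on $\mathcal P_j$ is a constant plus a nonnegative combination of the functions $\bm1(p\le s)$. Hence $\E[(\tilde y_j-\tilde p_j)w(\tilde p_j)]\le0$.

For the squared error, let $\lambda=\theta/2$. Convexity of the exponential and $\cosh\lambda\le e^{\lambda^2/2}$ give $e^{a/2}=e^{\lambda(y-p)-\lambda^2/2}\le1+(y-p)\tanh\lambda$. Therefore $Z_j(1/2)=1$.

If $\eta\ell\le\KL$, then $\eta\ell^*(\theta,p)\ge\log(1+p\xi)$, where $\xi=e^{\eta\theta}-1$. Hence:
\[
e^{\eta a}\le\frac{1+y\xi}{1+p\xi}=1+(y-p)\frac\xi{1+p\xi}.
\]
The last fraction is increasing in $\theta$ and nonincreasing in $p$, so $Z_j(\eta)=1$.

Conversely, suppose that $\eta\ell(q,p)>\KL(q,p)$. By lower semicontinuity we may take $q\in(0,1)$, and by symmetry $q>p$. Let every prediction equal $p$, let the outcomes be Bernoulli with mean $p$, and let $\rho=m\ell(q,p)$. By Jensen's inequality, the constraint $\sum_jy_j\le mq$ holds on $\mathcal U(\bm p)$. It is violated with probability $e^{-m\KL(q,p)+o(m)}$, which exceeds $e^{-\eta\rho}$ for large $m$.
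\end{proof}

\subsection{Why a Prefactor Is Needed}

Let $\tilde{\bm s}$ be uniform on $\{-1,1\}^m$, and take the squared error with predictions $p_j(\tilde{\bm s})=4^{-j}\tilde s_j$ and outcomes $\tilde y_j=p_j(\tilde{\bm s})+\tilde s_j$. No item is overconfident, so $Z_j(1/2)=1$. The decisions are the sign vectors $\bm\sigma$, the cost is the lexicographic rank, and:
\[
g(\bm y,\bm\sigma)=\bm w(\bm\sigma)^\top\big(\bm y-\bm p(\bm\sigma)\big)-\sqrt\rho\,\|\bm w(\bm\sigma)\|_2,\qquad w_j(\bm\sigma)=2+\sigma_j .
\]
The decision $\bm\sigma$ is feasible at $\bm p(\bm s)$ exactly when $\bm w(\bm\sigma)^\top(\bm p(\bm s)-\bm p(\bm\sigma))\le0$. If $\bm\sigma$ precedes $\bm s$ and first differs from it at $j$, this quantity is at least $2\cdot4^{-j}-6\sum_{k=j+1}^m4^{-k}>0$. The unique optimum is therefore $\bm\sigma=\bm s$.

It is violated when $m+2\sum_js_j>\sqrt{\rho(5m+4\sum_js_j)}$. For $\rho=m/6$, this has probability tending to one, so (\ref{main}) requires $\Gamma\ge(1-o(1))e^{m/12}$. Here $G=2^m$, and the argument of Proposition \ref{prop:regular} gives $B=O(4^m)$. Both cases of Theorem \ref{thm:upper} thus need a positive power of $G$ or of $B$.

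\section{Conclusion}

For independent items with scalar, finite-precision predictions, the risk of the optimal robust solution is controlled by one-dimensional monotone problems. For bounded, regular items of finitely many kinds, these problems give the exact worst-case exponent over all costs, feasible regions and concave constraints. This extends strong guarantees to the wider class of losses asked for by Bertsimas and Boucher, under an independence hypothesis that is stronger than their conditional one. The exact exponent remains open for vector-valued predictions and for several constraints that share the same parameters.

\end{document}
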